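# Zero Recovery Regret with Quadratic Search: Exact Entropy-Regularized Planning in Deterministic Shielded MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Model Predictive Shielding (DMPS) replaces a blocked action by the first action of a plan scored with a learned critic. At planning depth $n$ and discount $\gamma$, its recovery regret is $O(\gamma^n)$, while its worst-case search cost is exponential in $n$. We show that, for the entropy-regularized objective in deterministic MDPs, the regret can be made exactly zero at a cost quadratic in the horizon $H=1/(1-\gamma)$. Let $\tau$ be the temperature. Suppose the critic's error is at most a known $\epsilon$, and that its Boltzmann policy can be normalized and sampled. Our planner draws an action exactly from the optimal infinite-horizon shielded policy, using

$$O\big(e^{2\epsilon/\tau}H^2\log^2(2+\epsilon/\tau)\big)$$

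simulator calls in expectation. The bound requires no smoothness and is independent of the state and action spaces. For $\epsilon\ge\tau$ and $H\ge2$, every planner needs $\Omega(e^{2\epsilon/\tau}H^2)$ calls in the worst case, even to reach regret $10^{-5}\tau$. If the critic never underestimates, the exponential factor can be replaced by an average along optimal trajectories, and the worst-case error enters only logarithmically. The planner also supplies unbiased training targets for the optimal value, with variance at most $2\tau^2$.

## 1 Introduction

A shield keeps a reinforcement learner safe by overriding dangerous actions [3]. Model Predictive Shielding (MPS) [2] accepts an action only if a backup policy can still bring the system to rest afterwards. The backup ignores the task, so its interventions can lose much reward. Banerjee, Rahmani, Biswas and Dillig [1] call this loss *recovery regret*. Their method, DMPS, reduces it by searching over recoverable plans of depth $n$ and scoring the end of each plan with a learned critic. If the critic is within $\epsilon$ of the optimal one, they obtain regret $O(\epsilon\gamma^n)$ as the search budget tends to infinity.

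This leaves open whether an affordable planner can do much better than its critic. At $\gamma=0.99$, halving the bound takes $n=69$, and with ten candidate actions per step there are $10^{69}$ such plans. The exponential cost and the adequacy of short horizons are two of the three limitations listed in [1].

We answer this question for the entropy-regularized objective used in soft actor-critic methods [6]. We keep the rest of the setting of [1]: deterministic black-box dynamics, continuous states and actions, discounting, and an imperfect critic. When the critic's error is at most a known constant multiple of the temperature, $O(H^2)$ expected simulator calls suffice to act *exactly* optimally among shielded policies. The critic's error then affects the running time and has no effect on the distribution of the action.

For undiscounted finite-horizon problems, randomized backtracking is known to correct a critic of constant accuracy [10, 11]. Discounting creates two obstacles to that approach. The recursion for the exponentiated value becomes nonlinear, so optimal trajectories no longer have weights that can be read off their rewards. There is also no last step at which the critic can be replaced by the truth, so every finite depth leaves a bias.

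We handle the first obstacle with a depth-first search whose *success probability* obeys the nonlinear recursion and whose branching factors telescope along each path. For the second, we write the remaining bias as an expectation along paths that the same search can sample, and cancel it by rejection.

Our contributions are as follows. First, we give a planner with zero regularized recovery regret for deterministic MDPs and optimistic critics, with a cost governed by the critic's error along optimal trajectories (Theorem 5.1). Second, under the same assumptions, we obtain unbiased targets for the optimal value (Theorem 5.4). Third, we show that the worst-case cost is optimal in the horizon, the plan length and the critic error, up to a squared logarithm of the last, once that error is at least the temperature (Theorem 6.1).

## 2 Related Work

***Safety Shielding.*** Our shield is that of [2], and the combination of planner and critic is that of [1]. Later work extends recovery-based shields to learned dynamics [5]. Oh et al. [4] treat a safety filter as part of the environment and prove that a least restrictive filter costs nothing asymptotically. We use the same filtered view, and study the online computation needed to act optimally behind a given filter.

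***Planning with a Simulator.*** Sparse sampling [7] has a cost independent of the state space. SmoothCruiser [8] and multilevel methods [9] achieve polynomial dependence on the inverse accuracy for a fixed discount. These methods allow stochastic dynamics and need no critic. They are approximate, and their bounds are not polynomial in $H$.

***Sampling with Imperfect Values.*** The closest line of work begins with the walk of Sinclair and Jerrum [10], which samples the leaves of a finite tree from approximate subtree weights. Rohatgi et al. [11] adapt it to learned value functions, and Golowich et al. [12] analyze particle filters for the same task. Both treat undiscounted finite-horizon targets, and both give approximate guarantees under uniform or average-case errors. Exact samplers for finite self-reducible problems appear in [13]. Our optimism assumption plays the role of the admissible bound in A\* sampling [14], and is not implied by the average-case assumptions of [11, 12]. We know of no earlier exact planner for the discounted problem whose cost is polynomial in $H$ and independent of the state space.

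***Exact Simulation.*** Our subroutines are Bernoulli factories [15]: the power factory of Wästlund and Mendo [16], variants of Huber's linear and small-mean factories [17, 18], and a Bernoulli race [19]. Cohen and Roghani [20] compose factories recursively with constant branching per level, whereas we can afford only an overhead of $1+O(1/n)$. We also use randomized telescoping [21], path sampling [22], the Poisson estimator [23], and inverse binomial sampling [24]. These tools are known. The planning recursion, its cost analysis, and the removal of its horizon are the new steps.

## 3 Preliminaries

***MDP.*** We consider an MDP with standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, unsafe states $\mathcal S_U$, a deterministic transition map $\mathcal T$, and a bounded deterministic reward $\mathcal R$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. All sets and maps are measurable. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

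***Coins.*** A *$p$-coin* is a randomized procedure that returns heads with probability $p$, its *bias*. Every flip uses fresh randomness. We often use Wald's identity: if an algorithm decides adaptively whether to flip a coin again, its expected cost is the expected number of flips times the expected cost of one flip.

## 4 Model Predictive Shielding

MPS provides a backup policy $\pi_{\rm backup}$ and a set $\mathcal S_{\rm rec}$ of recoverable states, whose membership is tested by an $N$-step rollout. This set contains the initial states, avoids $\mathcal S_U$, and is closed under the backup.

At $s\in\mathcal S_{\rm rec}$, a proposed action $a$ is executed if $\mathcal T(s,a)\in\mathcal S_{\rm rec}$. Otherwise $\pi_{\rm backup}(s)$ is executed. We write $sa$ for the resulting state and $R(s,a)$ for the resulting reward, which may include a fixed penalty for triggering the shield. By induction, every sequence of proposals keeps the system in $\mathcal S_{\rm rec}$, so all policies below are safe.

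A *simulator call* returns $sa$ and $R(s,a)$. It takes at most $N+2$ evaluations of $\mathcal T$.

### 4.1 Recovery Regret

Fix a temperature $\tau>0$ and a reference policy $\mu$, for example the uniform one. The regularized return of a policy $\pi$ is

$$\mathbb E\sum_{t\ge0}\gamma^t\Big(R(s_t,a_t)-\tau\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\mu(\cdot|s_t)\big)\Big).$$

The optimal values are the unique bounded solution of

$$Q^*(s,a)=R(s,a)+\gamma V^*(sa),\qquad V^*(s)=\tau\log\int e^{Q^*(s,a)/\tau}\mu(da|s),$$

and the optimal policy is $\pi^*=e^{(Q^*-V^*)/\tau}\mu$. The *recovery regret* of an action distribution $\nu$ at $s$ is

$$V^*(s)-\mathbb E_{a\sim\nu}Q^*(s,a)+\tau\,\mathrm{KL}(\nu\|\mu(\cdot|s))\;=\;\tau\,\mathrm{KL}(\nu\|\pi^*(\cdot|s)).$$

The quantity in [1] is the unregularized counterpart, averaged over states at which the shield triggers. Our regret will vanish at every state.

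### 4.2 The Critic

A critic is a bounded function $Q(s,a)$. Its soft value and Boltzmann policy are

$$V_Q(s)=\tau\log\int e^{Q(s,a)/\tau}\mu(da|s),\qquad \pi_Q=e^{(Q-V_Q)/\tau}\mu.$$

We assume throughout that the planner can evaluate $Q$ and $V_Q$ and sample from $\pi_Q$. This holds for finite action sets. It also holds when $Q$ is parametrized as a value network plus $\tau$ times the log-density of an actor relative to $\mu$.

The critic is ***$B$-optimistic*** if $0\le Q-Q^*\le B\tau$ everywhere. We measure its quality from a state $s$ by

$$\kappa_t(s)=\mathbb E^{\pi^*}\!\left[e^{(V_Q(s_t)-V^*(s_t))/\tau}\;\middle|\;s_0=s\right],\qquad \kappa(s)=\sup_{t\ge0}\kappa_t(s).$$

For a $B$-optimistic critic, $1\le\kappa(s)\le e^B$.

## 5 Exact Recovery Planning

**Theorem 5.1.** *Consider a deterministic shielded MDP and a $B$-optimistic critic, with $B$ known. Let $n=\lceil H\log(2+2B)\rceil$.*

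1. *From any $s\in\mathcal S_{\rm rec}$, the procedure* `planExact` *returns $n$ actions distributed exactly as the first $n$ actions of $\pi^*$. In particular, its first action has zero recovery regret.*
2. *Its expected number of simulator calls is $O(\kappa(s)\,n^2)$.*
3. *Replanning every $n$ steps generates $T$ steps of $\pi^*$ from $s$ exactly, with $O(\kappa(s)\,n(n+T))$ expected calls.*

*The same bounds hold for critic evaluations, random draws and real arithmetic operations.*

The proof is in Appendix A.2. The planner does not need to know $\kappa$, and a crude $B$ is enough. For example, if $0\le R\le1$ and $Q^*\le Q\le H$, one can take $B=H/\tau$.

Adding $\epsilon$ to a critic with two-sided error $\epsilon$ makes it $(2\epsilon/\tau)$-optimistic. This gives the result under the type of assumption made in [1].

**Corollary 5.2.** *In a deterministic shielded MDP with $\|Q-Q^*\|_\infty\le\epsilon$ for a known $\epsilon$, zero recovery regret is attained with $O(e^{2\epsilon/\tau}H^2\log^2(2+\epsilon/\tau))$ expected calls per intervention.*

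### 5.1 Searching with Coins

We measure everything relative to the critic:

$$r(s,a)=\frac{R(s,a)+\gamma V_Q(sa)-Q(s,a)}{\tau},\qquad v^*=\frac{V^*-V_Q}{\tau},\qquad q^*=\frac{Q^*-Q}{\tau}.$$

Both $v^*$ and $q^*$ take values in $[-B,0]$, and $q^*(s,a)=r(s,a)+\gamma v^*(sa)$. For a bounded function $f$ of the state, define

$$\Phi f(s)=\log\mathbb E_{a\sim\pi_Q}e^{r(s,a)+\gamma f(sa)},\qquad \pi[f](da|s)=e^{r(s,a)+\gamma f(sa)-\Phi f(s)}\,\pi_Q(da|s).$$

The operator $\Phi$ is monotone, and $\Phi(f+b)=\Phi f+\gamma b$ for constants $b$. Moreover $\Phi v^*=v^*$ and $\pi[v^*]=\pi^*$.

We represent a value $f(s)$ by a coin of bias $c\,e^{f(s)}$, for a small constant $c$. Applying $\Phi$ then requires raising a bias to the power $\gamma$ and multiplying it by a known number.

**Lemma 5.3.** *There is an absolute constant $C_0\ge1$ such that, with $c=1/(12C_0n)$, the following procedures exist for all $p\in(0,1]$.*

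1. `pow` *turns a $p$-coin into a $p^\gamma$-coin using $p^{\gamma-1}$ expected flips.*
2. *For each $C>0$,* `amp`$_C$ *turns a $p$-coin into a $\phi(Cp)$-coin using at most $(1+\frac1{2n})C$ expected flips. The function $\phi$ is nondecreasing, satisfies $\phi(x)\le x$, and satisfies $\phi(x)=x$ for $x\le2c$.*

*Neither procedure needs to know $p$. Each returns heads only if its last input flip was heads.*

Algorithm 1 composes these procedures. The argument $\theta$ is needed only in Section 5.2, and line 1 does nothing when $\theta=1$.

```
Algorithm 1

probe(s, k, θ)
 1  if k = 2n: with probability 1−θ set k := n
 2  if k = 0: return heads (empty path) with probability c, else tails
 3  draw a ~ π_Q(·|s); call the simulator to get sa and r(s,a)
 4  flip amp_C( pow( probe(sa, k−1, θ) ) ), where C = c^(1−γ) · exp(r(s,a))
 5  on heads: return heads, with path (a, sa) followed by
              the path of the last recursive call
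    on tails: return tails

search(s, k, θ)
 6  repeat probe(s, k, θ) until heads; return its path
```

One probe may recurse many times. Given $a$, however, the expected number of recursive calls is at most $(1+\frac1{2n})e^{q^*(s,a)-v^*(sa)}$. These factors convert $\pi_Q$ into $\pi^*$ and otherwise telescope, which prevents exponential growth.

### 5.2 Removing the Horizon

Write $c\,e^{v_k^\theta(s)}$ for the bias of `probe`$(s,k,\theta)$, and put $v_k=v_k^1$. The error $v_k-v^*$ is at most $\gamma^kB$, but it need not vanish.

As $\theta$ moves from $0$ to $1$, the value $v^\theta_{2n+\ell}$ moves from $v_{n+\ell}$ to $v_{2n+\ell}$. Its derivative is $\gamma^\ell$ times the expectation, at step $\ell$ of a successful path, of

$$g_\theta=\frac{e^{v_{2n}}-e^{v_n}}{(1-\theta)e^{v_n}+\theta e^{v_{2n}}}.$$

Lemma A.4 constructs an unbiased estimator `slope`$(x,\theta)$ of $g_\theta(x)$ with values in $[-5,5]$. Summing over depths gives a bounded unbiased estimator of $v^*-v_k$, which drives a rejection step. Put $\zeta=\gamma^n$.

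```
Algorithm 2

correct(s, k)                                   # 6n ≤ k ≤ 7n
 1  draw j ≥ 0 with probability (1−ζ)ζ^j, and θ uniformly in [0,1]
 2  ℓ := k − n + jn
 3  x := the state after ℓ steps of search(s, 2n+ℓ, θ)
 4  return γ^(k−n) · slope(x, θ) / (1−ζ)

planExact(s_0)
 5  loop
 6    (a_0, s_1, ..., a_{n−1}, s_n) := first n steps of search(s_0, 7n, 1)
 7    draw J ~ Poisson(2)
 8    for i = 1, ..., J:
 9      draw t uniformly from {1, ..., n}
10      W_i := correct(s_n, 6n) − (1−γ) · n · correct(s_t, 7n−t)
11    with probability ∏_i (1+W_i)/2: return a_0, ..., a_{n−1}
```

### 5.3 Training Targets

In DMPS the learner improves by training on the planner's output. That output depends on the current critic, so critic errors can feed back into training. Theorem 5.1 removes this dependence from the actions. The next result removes it from the mean of the value targets.

**Theorem 5.4.** *Under the assumptions of Theorem 5.1, $O(\kappa(s)n^2)$ expected calls suffice to produce a random number with mean exactly $V^*(s)$ and variance at most $2\tau^2$.*

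The proof is in Appendix A.3. As long as the critic used for planning stays optimistic, fitting the actor and the value network is supervised learning from samples of $\pi^*$ and unbiased observations of $V^*$.

## 6 Optimality of the Search Cost

**Theorem 6.1.** *Let $H\ge2$, $B\ge2$ and $T\ge1$. Suppose that, on every deterministic MDP with finitely many actions and a $B$-optimistic critic, a planner returns $T$ actions whose law is within total variation $1/400$ of their law under $\pi^*$. Then its worst-case expected number of calls is*

$$\Omega\big(e^BH(H+T)\big),$$

*even if it may query arbitrary states. For $T=1$, the bound applies to every planner whose recovery regret is at most $10^{-5}\tau$.*

The proof is in Appendix A.4. Since $\kappa\le e^B$, Theorem 5.1 is worst-case optimal up to a factor $O(\log^2(2+B))$. Subtracting $B\tau/2$ from the critic shows that Corollary 5.2 is optimal up to its logarithmic factor when $\epsilon\ge\tau$ and $H\ge2$. For a fixed ratio $\epsilon/\tau\ge1$, zero regret and regret $10^{-5}\tau$ both cost $\Theta(H^2)$.

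## 7 Limitations

### 7.1 The Objective

Our optimum is regularized and respects the given shield. We do not remove the exponential cost of unregularized planning, and we do not compete with safe policies that leave $\mathcal S_{\rm rec}$. With a uniform reference on $K$ actions, each KL penalty lies in $[0,\log K]$. The ordinary return of $\pi^*$ is then within $\tau H\log K$ of the best shielded return.

### 7.2 Determinism and Optimism

The recursion uses the fact that an action has a single successor, and we make no claim for stochastic dynamics. Exactness also requires a known bound on how far the critic can underestimate. If that bound is wrong, the shield still guarantees safety, but our other guarantees lapse. Since $\kappa$ is an exponential moment, rare large overestimates can dominate it.

### 7.3 Running Time

The cost bounds hold in expectation. Falling back to the backup at a hard deadline preserves safety but loses exactness. The constants are large and unoptimized, and we report no experiments.

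## 8 Conclusions

In deterministic entropy-regularized MDPs, a shield does not have to trade exponential search against residual regret. Given a critic whose error is a known constant multiple of the temperature, it can sample the optimal shielded action exactly with $O(H^2)$ expected simulator calls. Over long trajectories the cost is $O(H)$ per step. Both rates are optimal in the worst case.

## A Supplemental Materials

Since $\gamma^n\le e^{-n/H}\le1/(2+2B)$, we have

$$\zeta\le\tfrac12,\qquad \zeta B\le\tfrac12,\qquad 1+(1-\gamma)n\le e^{n/H}\le1/\zeta.\tag{1}$$

### A.1 Proof of Lemma 5.3

We give the constructions in full because we need their behavior outside the range in which they are linear.

***The power coin.*** For $i=1,2,\dots$, flip the input. On heads, return heads. On tails, return tails with probability $\gamma/i$ and otherwise continue. By the binomial series, the expected number of flips is

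$$\sum_{i\ge0}(1-p)^i\prod_{l=1}^i\Big(1-\frac\gamma l\Big)=p^{\gamma-1}.$$

At most one flip is heads, so the output has bias $p\cdot p^{\gamma-1}=p^\gamma$.

***The odds coin.*** The procedure `odds`$_C$ repeats the following round. With probability $1/(1+C)$, return tails. Otherwise flip the input, and return heads if it is heads. With $u=Cp$, the output has bias $u/(1+u)$, and the expected number of flips is $C/(1+u)\le C$.

***The linear coin.*** Put $b_j=(6/5)^{2^{-j}}$, $k_j=12\cdot2^j$ and $D_j=Cb_1\cdots b_{j-1}$, so that $D_j\le6C/5$. The procedure `lin`$_C$ starts a counter at $i=1$ and runs stages $j=1,2,\dots$.

In stage $j$ it flips `odds`$_{D_j}$ repeatedly, decreasing $i$ by one on heads and increasing it by one on tails. If $i$ reaches $0$, it returns heads. If $i$ reaches $k_j$, it starts the next stage with probability $b_j^{-k_j}=(5/6)^{12}<1/8$, and otherwise returns tails.

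Stage $j$ takes at most $k_j^2$ expected steps for every $p$. Indeed, depending on the sign of the drift, either $i^2$ or $(k_j-i)^2$ grows by at least one per step in expectation. The expected number of input flips is therefore at most

$$\tfrac65C\sum_{j\ge1}8^{1-j}k_j^2\le C_0C,\qquad C_0=1400.$$

The bias of `lin`$_C$ depends only on $u=Cp$; call it $\psi(u)$. It is nondecreasing, because each stage starts at a fixed point and its chance of ending at $0$ increases with $u$.

The process $(D_jp)^i$, set to $0$ when tails is returned, is a nonnegative martingale under both the steps and the changes of stage. It starts at $u$ and ends at the indicator of heads. Fatou's lemma gives $\psi(u)\le u$. If $u\le5/6$, the martingale is bounded by $1$, and so $\psi(u)=u$.

***The amplifier.*** Put $M=3c=1/(4C_0n)$. The procedure `amp`$_C$ first flips `odds`$_C$ and returns heads if that is heads. Otherwise, with probability $M^2$, it flips `lin`$_{C/M}$ twice and returns heads if both are heads. In all other cases it returns tails. With $x=Cp$, its bias is

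$$\phi(x)=\frac{x+M^2\psi(x/M)^2}{1+x}=1-\frac{1-M^2\psi(x/M)^2}{1+x}.$$

The second form shows that $\phi$ is nondecreasing. The first shows that $\phi(x)\le x$, with equality for $x\le5M/6$ and hence for $x\le2c$. The expected number of flips is at most

$$C+2M^2C_0\,C/M=\Big(1+\frac1{2n}\Big)C.$$

Each of these procedures returns heads only immediately after an input flip that was heads. ∎

### A.2 Proof of Theorem 5.1

We first identify the biases and the path laws of Algorithm 1.

**Lemma A.1.**

1. *For all $k$, we have $v^*\le v_k\le v^*+\gamma^kB$.*
2. *For $k<2n$, we have $v_k^\theta=v_k$. For $k\ge n$, we have $v^*\le v_k^\theta\le v^*+\frac12$.*
3. *Suppose that $k>2n$, or that $\theta=1$ and $k>n$. Then $v_k^\theta=\Phi v_{k-1}^\theta$. The first action $a$ of* `search`$(s,k,\theta)$ *has law $\pi[v^\theta_{k-1}](\cdot|s)$, and given $a$, the rest of the path has the law of* `search`$(sa,k-1,\theta)$.

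*Proof.* Whenever line 1 is inactive and $k\ge1$, Lemma 5.3 gives

$$c\,e^{v_k^\theta(s)}=\mathbb E_{a\sim\pi_Q}\,\phi\big(c\,e^{r(s,a)+\gamma v_{k-1}^\theta(sa)}\big).\tag{2}$$

Part 1 holds at $k=0$, since $v_0=0$. Suppose it holds at $k-1$. The argument of $\phi$ in (2) then lies between $ce^{q^*}$ and $ce^{q^*+\gamma^kB}$. Optimism gives $q^*\le0$, so $\phi(ce^{q^*})=ce^{q^*}$. The lower bound follows from the monotonicity of $\phi$ and the identity $\mathbb E_{\pi_Q}e^{q^*}=e^{v^*}$. The upper bound follows from $\phi(x)\le x$. The same induction shows that all biases are positive and that all probes terminate almost surely.

Next, suppose that $v^*\le v_{k-1}^\theta\le v^*+\frac12$. The argument of $\phi$ is then at most $ce^{1/2}<2c$. So (2) reads $v_k^\theta=\Phi v_{k-1}^\theta$, and $v_k^\theta$ satisfies the same two inequalities. By part 1 and (1), these inequalities hold for $v_k$ whenever $k\ge n$. They also hold for $v_{2n}^\theta$, because

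$$e^{v_{2n}^\theta}=(1-\theta)e^{v_n}+\theta e^{v_{2n}}.\tag{3}$$

Below depth $2n$ the parameter $\theta$ has no effect. This proves part 2 and the recursion in part 3.

Bayes' rule gives the law of the first action conditional on heads. Given $a$, the recursive calls are independent and identically distributed, and `pow` and `amp` see only whether each is heads. Conditional on all these outcomes, the path of the last call therefore has the law of a path conditioned on heads. ∎

**Lemma A.2.** *Let $k-t\ge2n$. Relative to the law of $t$ steps of $\pi^*$, the first $t$ steps of* `search`$(s_0,k,\theta)$ *have density*

$$\exp\Big(\Delta_t-\Delta_0-(1-\gamma)\sum_{i=1}^t\Delta_i\Big)\le2,\qquad \Delta_i=(v_{k-i}^\theta-v^*)(s_i).$$

*Proof.* By Lemma A.1(3), step $i$ contributes the factor $e^{\gamma\Delta_{i+1}-\Delta_i}$. Multiply these factors and use $0\le\Delta_i\le\frac12$. ∎

**Lemma A.3.** *For every $\theta$, the expected total number of invocations of* `probe` *during* `search`$(s,k,\theta)$ *is at most*

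$$c^{-1}e^{k/(2n)}\sum_{t=0}^k\kappa_t(s).$$

*Proof.* Put $\lambda=1+\frac1{2n}$. Let $m_k(s)$ be the expected number of invocations in one `probe`$(s,k,\theta)$, including itself. We claim that

$$e^{-v^*(s)}m_k(s)\le\sum_{t=0}^k\lambda^t\kappa_t(s).\tag{4}$$

This holds at $k=0$, since $\kappa_0=e^{-v^*}$. The right side increases with $k$, so the jump in line 1 cannot violate it.

Otherwise, fix the sampled action $a$. The recursive coin has bias at least $ce^{v^*(sa)}$, and $\gamma-1<0$. By Lemma 5.3, the expected number of its flips is at most

$$\lambda\,c^{1-\gamma}e^{r(s,a)}\big(ce^{v^*(sa)}\big)^{\gamma-1}=\lambda\,e^{q^*(s,a)-v^*(sa)}.$$

Wald's identity and $\pi^*=e^{q^*-v^*}\pi_Q$ now give

$$e^{-v^*(s)}m_k(s)\le\kappa_0(s)+\lambda\,\mathbb E_{a\sim\pi^*}\big[e^{-v^*(sa)}m_{k-1}(sa)\big].$$

Since $\mathbb E_{a\sim\pi^*}\kappa_t(sa)=\kappa_{t+1}(s)$, claim (4) follows by induction. Finally, `search` makes at most $c^{-1}e^{-v^*(s)}$ top-level probes in expectation, and $\lambda^t\le e^{k/(2n)}$ for $t\le k$. ∎

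We now construct the correction.

**Lemma A.4.** *There is a procedure* `slope`$(x,\theta)$ *with values in $[-5,5]$ and mean $g_\theta(x)$. It runs* `search`$(x,2n,\frac12)$ *an expected $O(1)$ times, uniformly in $x$ and $\theta$.*

*Proof.* Run `search`$(x,2n,\frac12)$, and report heads if its successful probe did not jump in line 1. This is a coin of bias

$$w=\frac{e^{v_{2n}(x)}}{e^{v_n(x)}+e^{v_{2n}(x)}}.$$

By Lemma A.1(2), $w\in[\frac13,\frac23]$. Put $d=(1-\theta)(1-w)+\theta w\ge\frac13$, so that $g_\theta(x)=(2w-1)/d$.

Negating the $w$-coin with probability $\theta$ gives a $(1-d)$-coin. Since $\frac54(1-d)\le\frac56$, applying `lin`$_{5/4}$ gives a coin of bias exactly $\frac54(1-d)$. Draw $i\ge0$ with probability $\frac15(\frac45)^i$, and flip this last coin $i$ times. All flips are heads with probability $\frac15\sum_i(1-d)^i=1/(5d)$.

In that event, flip the $w$-coin afresh and return $5$ on heads and $-5$ on tails. Otherwise return $0$. The mean is $(2w-1)/d$, and the expected number of flips of the $w$-coin is at most $1+5C_0$. ∎

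**Lemma A.5.** *For $6n\le k\le7n$,* `correct`$(s,k)$ *has mean $v^*(s)-v_k(s)$ and absolute value at most $10\zeta^5$.*

*Proof.* By (3), $\partial_\theta v_{2n}^\theta=g_\theta$, which is uniformly bounded. For a uniformly bounded family $f_\theta$ with uniformly bounded derivative, dominated convergence gives

$$\partial_\theta\Phi f_\theta(s)=\gamma\,\mathbb E_{a\sim\pi[f_\theta]}\,\partial_\theta f_\theta(sa).$$

Apply this $\ell$ times and use Lemma A.1(3). We obtain

$$\partial_\theta v_{2n+\ell}^\theta(s)=\gamma^\ell\,\mathbb E\,g_\theta(x),$$

where $x$ is the state after $\ell$ steps of `search`$(s,2n+\ell,\theta)$.

At the endpoints, $v^0_{2n+\ell}=\Phi^\ell v_n=v_{n+\ell}$ and $v^1_{2n+\ell}=v_{2n+\ell}$. Taking $\ell=k-n+jn$ and integrating over $\theta$ gives

$$v_{k+(j+1)n}(s)-v_{k+jn}(s)=\gamma^{k-n}\zeta^j\int_0^1\mathbb E\,g_\theta(x)\,d\theta.$$

Sum over $j\ge0$. By Lemma A.1(1), the left side telescopes to $v^*(s)-v_k(s)$. The right side sums to the mean of `correct`. The output is bounded in absolute value by $5\gamma^{k-n}/(1-\zeta)\le10\zeta^5$. ∎

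***Proof of part 1.*** Condition on the path proposed in line 6 of Algorithm 2, and put $\Delta_t=(v_{7n-t}-v^*)(s_t)$. By Lemma A.5 and (1), the variables $W_i$ satisfy

$$|W_i|\le10\zeta^5\big(1+(1-\gamma)n\big)\le10\zeta^4<1,$$

so line 11 specifies a valid probability. They are independent, with common mean

$$W=-\Delta_n+(1-\gamma)\sum_{t=1}^n\Delta_t.$$

The path is therefore accepted with probability $\mathbb E\big[((1+W)/2)^J\big]=e^{W-1}$.

By Lemma A.2, the proposal has density $e^{-\Delta_0-W}$ relative to the path law of $\pi^*$. The product of this density and the acceptance probability is $e^{-\Delta_0-1}$, which does not depend on the path. Hence the accepted path has exactly the law of $\pi^*$, and each iteration accepts with probability at least $e^{-3/2}$.

***Proof of parts 2 and 3.*** Fix the initial state $s$ and write $\kappa=\kappa(s)$. Call a random state $x$ *$b$-typical* if $\mathbb E\,\kappa_t(x)\le b\kappa$ for every $t$. We use three facts.

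* The state after any fixed number of steps of $\pi^*$ from $s$ is $1$-typical, by the Markov property.
* If $x$ is $b$-typical and $k-i\ge2n$, then the state $x'$ after $i$ steps of `search`$(x,k,\theta)$ is $2b$-typical. Indeed, Lemma A.2 gives $\mathbb E\,\kappa_t(x')\le2\,\mathbb E\,\kappa_{t+i}(x)$.
* By Lemma A.3, a search of depth $k\ge1$ from a $b$-typical state uses $O(b\kappa\,nk\,e^{k/(2n)})$ probes in expectation.

Consider one iteration of `planExact` from a $1$-typical state. Line 6 costs $O(\kappa n^2)$. In expectation, the iteration makes four calls to `correct`, each at a $2$-typical state. The variables $j$ and $\theta$ are drawn independently of that state, and the search in line 3 has depth at most $(8+j)n$. Its expected cost is thus

$$O(\kappa n^2)\sum_{j\ge0}2^{-j}(8+j)\,e^{j/2}=O(\kappa n^2),$$

because $e^{1/2}<2$. The state passed to `slope` is $4$-typical, so by Lemma A.4 that call also costs $O(\kappa n^2)$.

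Given the starting state, the expected number of iterations is at most $e^{3/2}$. One run of `planExact` from a $1$-typical state therefore uses $O(\kappa n^2)$ probes in expectation. Each probe makes at most one simulator call. The other work is $O(1)$ in expectation per probe and per recursive call. This proves part 2.

By part 1, every state at which we replan is $1$-typical, and the concatenated plans follow $\pi^*$. There are $\lceil T/n\rceil$ runs, which proves part 3. ∎

### A.3 Proof of Theorem 5.4

Let $G$ be the number of failed top-level probes in `search`$(s,7n,1)$. Put $L=\sum_{i=1}^G1/i$ and $p=ce^{v_{7n}(s)}$. Since $\Pr(G\ge i)=(1-p)^i$,

$$\mathbb E L=\sum_{i\ge1}\frac{(1-p)^i}{i}=-\log p,$$

$$\mathbb E L^2=\sum_{i\ge1}(1-p)^i\Big(\frac2i\sum_{l<i}\frac1l+\frac1{i^2}\Big)=\log^2p+\sum_{i\ge1}\frac{(1-p)^i}{i^2}.$$

The last equality follows by squaring the series for $-\log p$. Hence $\operatorname{Var}L\le\sum_i i^{-2}<1.65$.

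Let $X$ be an independent output of `correct`$(s,7n)$, and return

$$V_Q(s)+\tau(-\log c-L+X).$$

Its mean is $V_Q(s)+\tau v^*(s)=V^*(s)$. Since $|X|\le10/32$, its variance is less than $2\tau^2$. Both subroutines were shown above to cost $O(\kappa(s)n^2)$. ∎

### A.4 Proof of Theorem 6.1

Rescale so that $\tau=1$. Put

$$h=\lfloor H\rfloor,\qquad u=\lfloor e^{B-1/2}\rfloor-1,\qquad \rho_0=\frac1u,\qquad \rho_1=\Big(1+\frac1h\Big)\rho_0.$$

Then $h\ge2$, $u\ge3$, $u=\Omega(e^B)$ and $\rho_1\le\frac12$.

***The instances.*** The actions are $1,\dots,K$, where $K$ is a large multiple of $2uh$, and $\mu$ is uniform. A state is the word of actions taken so far, and the initial state is the empty word. All states are safe and recoverable.

Divide time into periods of $h$ steps. The first action of a period earns reward $0$. At every other state, a subset of $\rho K$ actions is marked, chosen uniformly and independently across states. Marked actions earn $\log((u+1)/2)$, and the others earn $-\log2$.

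In the random instance $I_0$, every such state has $\rho=\rho_0$. The instance $I_j$, for $j\ge1$, differs only in period $j$: if the first action of that period is odd, its remaining states have $\rho=\rho_1$.

At a state with marked fraction $\rho$, we have $\log\mathbb E_\mu e^R=\log((1+\rho u)/2)$. This equals $0$ for $\rho_0$. For $\rho_1$ it equals

$$\delta=\log\Big(1+\frac1{2h}\Big)\in\Big[\frac1{3h},\frac1{2h}\Big].$$

Hence $V^*=0$ in $I_0$, and also after period $j$ in $I_j$. Backward induction in $I_j$ shows that $V^*$ depends only on the time and, within period $j$, on the parity of the period's first action. It also gives $0\le V^*\le(h-1)\delta\le\frac12$. The constant critic $Q=\log((u+1)/2)+\frac12$ thus satisfies

$$0\le Q-Q^*\le\log(u+1)+\tfrac12\le B$$

in every instance.

In $I_0$, the policy $\pi^*$ begins period $j$ with an odd action with probability $\frac12$. In $I_j$, the log-odds of this event are

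$$\delta\sum_{i=1}^{h-1}\gamma^i\ge\frac{h-1}{3h}\,\gamma^{H-1}\ge\frac1{6e},$$

so its probability is at least $\frac12+\frac1{100}$. For each $j\le\lceil T/h\rceil$, this action is among the first $T$. The planner's probabilities of making it odd must therefore differ by at least $\frac1{200}$ between $I_0$ and $I_j$.

***The information bound.*** Suppose the planner makes at most $m$ expected calls on every instance. We may assume that it never repeats a query. Stop it after $m'=\lceil10^4m\rceil$ calls. By Markov's inequality, this changes each output probability by at most $10^{-4}$.

Now replace the marks by independent Bernoulli variables with the same means. Each conditional marking probability changes by at most $m'/(K-m')$. The law of the stopped run thus changes by at most $m'^2/(K-m')$ in total variation. For large $K$, the two probabilities above still differ by at least $\frac1{400}$, and the expected number of calls is at most $m+o(1)$.

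Let $m_j$ be the expected number of calls to states of period $j$ under $I_0$ in this independent model. By Pinsker's inequality and the chain rule for relative entropy,

$$\frac{2}{400^2}\le m_j\,\mathrm{KL}\big(\mathrm{Ber}(\rho_0)\|\mathrm{Ber}(\rho_1)\big)\le m_j\frac{(\rho_1-\rho_0)^2}{\rho_1(1-\rho_1)}\le\frac{2m_j}{uh^2}.$$

Summing over $j\le\lceil T/h\rceil$ and letting $K\to\infty$ gives

$$m\ge\frac{uh^2\lceil T/h\rceil}{400^2}=\Omega\big(e^BH(H+T)\big).$$

Finally, by Pinsker's inequality, recovery regret at most $10^{-5}\tau$ implies total variation at most $\sqrt{10^{-5}/2}<1/400$ for the first action. This proves the statement for $T=1$. ∎
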